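\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\plsm}{\textnormal{\textsc{PLSoftMax}}}

\title{Approximation--Smoothness Tradeoffs for Soft-Max Functions\\ via a Random Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The piecewise linear soft-max of Epasto, Mahdian, Mirrokni and Zampetakis comes with two guarantees:
(1) \emph{approximation}: it never selects an option more than $\delta$ below the best of $d$ options, and
(2) \emph{smoothness}: its $(\ell_p,\ell_q)$-Lipschitz constant is at most
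$\frac{2}{\delta}\min\{p+1,\frac{q}{q-1},\log_2 d\}$.
We give a short, self-contained proof of this theorem, for the same function and with $p$ in place of $p+1$.
We observe that the function draws a uniform threshold within $\delta$ of the maximum and then a uniform
option above the threshold. The first guarantee is then immediate. The second follows from one inequality:
when values rise and keep their order, the option of rank $i$ gains probability at most $1/(i\delta)$ times
its own rise.
\end{abstract}

\section{Introduction}

A soft-max function turns the values of $d$ options into a probability distribution over those options. It
should favor options of nearly maximum value, and it should react only mildly when the values are perturbed.
The usual choice is the exponential mechanism \cite{MT07}, which gives positive probability to every option,
however poor.

Epasto, Mahdian, Mirrokni and Zampetakis \cite{EMMZ20} showed that a smooth function can exclude the poor
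options altogether. Their main result \cite[Theorem~4.3]{EMMZ20} concerns an explicit function, \plsm. It says
that this function only selects options within $\delta$ of the maximum, and that it has a small
$(\ell_p,\ell_q)$-Lipschitz constant for all $p$ and $q$ at once.

The function is defined by one matrix for each region of a partition of $\R^d$, and the original proof is a
study of these matrices. Two matrix identities and an analysis of the boundaries show that the pieces fit
together continuously. A further calculation shows that the output is a distribution. Smoothness is then
reduced to operator norms. These are bounded with the help of an extension of a theorem of Drakakis and
Pearlmutter \cite{DP09}, proved for even $p$ by a perturbation argument and Lagrange multipliers.

We show that none of these steps is needed. \plsm\ is the output distribution of a simple experiment: draw a
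threshold uniformly within $\delta$ of the maximum, and pick uniformly among the options that reach it. In this
experiment an option can only lose when its competitors improve, so its gain is controlled by the increase in
its own value. We express this as a one-sided inequality for inputs that are comparable coordinate by
coordinate (Lemma~\ref{lem:gain}). Two inputs can be made comparable by shifting one of them down, or by
passing through their coordinatewise maximum. The first way gives the terms $q/(q-1)$ and $\log_2 d$ of the
theorem, and the second gives the term $p$. The matrices are used only to check that the two descriptions of
the function agree.

Finally, as an independent complement, we give a short proof of the lower bound
\cite[Theorem~4.4]{EMMZ20}, which shows that the logarithmic term cannot be avoided.

\subsection{Related Work}

The threshold experiment is not new. Its distribution is the Shapley value of an airport game, as computed by
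Littlechild and Owen \cite{LO73}. The same formula is used to convert possibility distributions into
probabilities \cite{DP83,DPS08}. Bun et al.\ \cite[Section~5.3]{BGH23} choose a random error threshold, and then
a random hypothesis that meets it, to learn finite classes replicably. Kumabe and Yoshida \cite{KY24} study
$(\ell_1,\ell_1)$-Lipschitz constants of Shapley values in matching and spanning tree games. Our contribution
is to identify \plsm\ with this experiment and to derive all of its Lipschitz bounds from
Lemma~\ref{lem:gain}.

The only earlier proof of the main theorem that we know is the one in \cite{EMMZ20}. We keep two elementary
ideas from it: cutting a segment into finitely many pieces, and finishing with a norm of the sequence
$(1/i)$. Samakhoana and Grimmer \cite{SG25} give an elementary \emph{lower} bound for the related problem of
approximating the maximum by a smooth convex function.

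\section{Definitions and Preliminaries}

We fix $\delta>0$ and $d\ge2$; for $d=1$ there is nothing to prove. We write $[d]=\{1,\dots,d\}$,
$[a]_+=\max\{a,0\}$ and $H_n=\sum_{j=1}^n 1/j$, and $\one$ is the all-ones vector. A vector $x$ is
\emph{sorted} if $x_1\ge\dots\ge x_d$. Inequalities between vectors are coordinatewise.

\paragraph{Soft-max.} Let $\Delta_{d-1}$ be the set of probability vectors on $[d]$. A \emph{soft-max
function} is any map $g:\R^d\to\Delta_{d-1}$.

\paragraph{Lipschitz continuity.} For $p,q\in[1,\infty]$, the \emph{$(\ell_p,\ell_q)$-Lipschitz constant} of $g$
is the least $L$ such that $\norm{g(x)-g(y)}_q\le L\norm{x-y}_p$ for all $x,y$. The conjugate exponent of $r$ is
$r'=r/(r-1)$, where $1'=\infty$ and $\infty'=1$.

\paragraph{Approximation.} We call $g$ \emph{$\delta$-approximate} if
$\langle x,g(x)\rangle\ge\max_j x_j-\delta$ for all $x$. We call it \emph{$\delta$-approximate in the worst
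case} if $g_i(x)=0$ whenever $x_i<\max_j x_j-\delta$.

\section{\plsm: A Random Threshold Rule}

This section gives the two descriptions of \plsm\ and states the results. The complete proofs are in
Appendices~\ref{app:main} and~\ref{app:lower}.

\subsection{Construction of \plsm}

We start with the original definition, written out row by row.\footnote{We use the matrix
$\boldsymbol{SM}_{(k,d)}$ as it is defined, displayed and analyzed in Appendix~B.2 of \cite{EMMZ20}. The range
of the off-diagonal indices is misprinted in Definition~4.1 of that paper.}

\begin{definition}[\plsm\ \cite{EMMZ20}]
Let $x$ be sorted, and let $k$ be the largest index with $x_k\ge x_1-\delta$. Then $\plsm^\delta_i(x)=0$ for
$i>k$, and
\begin{equation}\label{eq:plsm}
  \plsm^\delta_i(x)=\frac1\delta\left(\frac{x_i}{i}-\sum_{j=i+1}^{k}\frac{x_j}{j(j-1)}-\frac{x_1}{k}\right)
  +\frac1k \qquad\text{for } i\le k.
\end{equation}
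For general $x$, one sorts the coordinates, applies this formula, and restores the original order.
\end{definition}

\begin{definition}[\textsc{Threshold Rule}]
Given $x\in\R^d$ with largest coordinate $M$, draw $t$ uniformly from $[M-\delta,M]$, and output a uniformly
random element of $\{j:x_j\ge t\}$. We denote the distribution of the output by $f(x)$.
\end{definition}

By construction, $f$ is a soft-max function, it commutes with permutations of the coordinates, and
$f(x+a\one)=f(x)$ for every real $a$. Let $N_x(t)=|\{j:x_j\ge t\}|$. Given $t$, option $i$ is chosen with
probability $1/N_x(t)$ if $t\le x_i$, and is not chosen otherwise. Hence
\begin{equation}\label{eq:int}
  \delta f_i(x)=\left[\int_{M-\delta}^{x_i}\frac{dt}{N_x(t)}\right]_+ .
\end{equation}
Integrals are oriented, so the right-hand side is zero when $x_i<M-\delta$.

\begin{lemma}\label{lem:same}
$\plsm^\delta=f$. In particular, $\plsm^\delta$ takes values in $\Delta_{d-1}$, and it does not depend on how
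ties are broken in sorting.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\delta>0$ the following hold.
\begin{enumerate}
\item $\plsm^\delta$ is $\delta$-approximate in the worst case.
\item For all $p,q\in[1,\infty]$, its $(\ell_p,\ell_q)$-Lipschitz constant is at most
\[
  \frac2\delta\min\left\{p,\ \frac{q}{q-1},\ H_{d-1}\right\}
  \ \le\ \frac2\delta\min\left\{p+1,\ \frac{q}{q-1},\ \log_2 d\right\}.
\]
\end{enumerate}
\end{theorem}

The right-hand side is the bound of \cite[Theorem~4.3]{EMMZ20}. The base of the logarithm is not specified
there, and the quantity that arises in the original proof is the harmonic sum $H_d$. Base $2$ is the strongest
reading under which the statement is true. Indeed, for $d=2$ the inputs $(0,0)$ and $(\delta/2,-\delta/2)$ have
outputs $(1/2,1/2)$ and $(1,0)$, so the $(\ell_\infty,\ell_1)$-Lipschitz constant is at least $2/\delta$.

\subsection{The Lower Bound}

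At $(p,q)=(\infty,1)$, Theorem~\ref{thm:main} is optimal up to a constant factor, even among functions that
approximate the maximum only in expectation.

\begin{theorem}[{\cite[Theorem~4.4]{EMMZ20}}]\label{thm:lower}
If a $\delta$-approximate soft-max function has $(\ell_\infty,\ell_1)$-Lipschitz constant at most $c$, where
$c>0$, then $c\ge(\log_2 d)/(4\delta)$.
\end{theorem}

The original proof treats the dimensions $d=2^{2^k}$ and uses a mixed Nash equilibrium of a continuous game.
In Appendix~\ref{app:lower} we replace the equilibrium by a uniform average and cover every $d$. This result is
not used in the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{EMMZ20}

\bibitem[BGH+23]{BGH23}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell.
Stability is stable: Connections between replicability, privacy, and adaptive generalization.
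In \emph{STOC}, 2023. Full version: arXiv:2303.12921.

\bibitem[DP83]{DP83}
D.~Dubois and H.~Prade.
Unfair coins and necessity measures: Towards a possibilistic interpretation of histograms.
\emph{Fuzzy Sets and Systems}, 10:15--20, 1983.

\bibitem[DP09]{DP09}
K.~Drakakis and B.~A. Pearlmutter.
On the calculation of the $\ell_2\to\ell_1$ induced matrix norm.
\emph{International Journal of Algebra}, 3(5):231--240, 2009.

\bibitem[DPS08]{DPS08}
D.~Dubois, H.~Prade, and P.~Smets.
A definition of subjective possibility.
\emph{International Journal of Approximate Reasoning}, 48(2):352--364, 2008.

\bibitem[EMMZ20]{EMMZ20}
A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis.
Optimal approximation--smoothness tradeoffs for soft-max functions.
In \emph{NeurIPS}, 2020. We cite the revised full version, arXiv:2010.11450.

\bibitem[KY24]{KY24}
S.~Kumabe and Y.~Yoshida.
Lipschitz continuous allocations for optimization games.
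arXiv:2405.11889, 2024.

\bibitem[LO73]{LO73}
S.~C. Littlechild and G.~Owen.
A simple expression for the Shapley value in a special case.
\emph{Management Science}, 20(3):370--372, 1973.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, pages 94--103, 2007.

\bibitem[SG25]{SG25}
T.~Samakhoana and B.~Grimmer.
An elementary proof of the near optimality of LogSumExp smoothing.
arXiv:2512.10825, 2025.

\bibitem[Yu97]{Yu97}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\appendix

\section{The Analysis of \plsm}\label{app:main}

We first check that the two definitions agree. We then bound what one option can gain when values rise, and
apply this bound in two ways.

\subsection{Properties of the Threshold Rule}

\begin{proof}[Proof of Lemma~\ref{lem:same}]
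Since $f$ commutes with permutations, we may take $x$ sorted. For $i>k$ both functions vanish. We have
$N_x=j$ on $(x_{j+1},x_j]$ for $j<k$, and $N_x=k$ on $[x_1-\delta,x_k]$. So for $i\le k$, \eqref{eq:int} reads
\[
  \delta f_i(x)=\sum_{j=i}^{k-1}\frac{x_j-x_{j+1}}{j}+\frac{x_k-x_1+\delta}{k}.
\]
Collecting terms with $\frac1j-\frac1{j-1}=-\frac1{j(j-1)}$ gives \eqref{eq:plsm}.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $h=(1-\frac1d,\frac12,\frac13,\dots,\frac1d)\in\R^d$. If $x$ and $z$ are sorted and $x\le z$, then
\[
  \delta\bigl(f_i(z)-f_i(x)\bigr)\le h_i\,(z_i-x_i)\qquad\text{for every } i\in[d].
\]
\end{lemma}

\begin{proof}
Since $N_x\le N_z$, replacing $N_x$ by $N_z$ in \eqref{eq:int} gives a lower bound on $\delta f_i(x)$. Using
$[a]_+-[b]_+\le[a-b]_+$, we get
\begin{align*}
  \delta\bigl(f_i(z)-f_i(x)\bigr)
  &\le\left[\int_{z_1-\delta}^{z_i}\frac{dt}{N_z(t)}\right]_+
     -\left[\int_{x_1-\delta}^{x_i}\frac{dt}{N_z(t)}\right]_+\\
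  &\le\left[\int_{x_i}^{z_i}\frac{dt}{N_z(t)}-\int_{x_1-\delta}^{z_1-\delta}\frac{dt}{N_z(t)}\right]_+
  \le\left[\frac{z_i-x_i}{i}-\frac{z_1-x_1}{d}\right]_+ .
\end{align*}
The last step holds because $N_z(t)\ge i$ for $t\le z_i$, and $N_z(t)\le d$ for all $t$. The final expression
equals $h_1(z_1-x_1)$ when $i=1$, and it is at most $(z_i-x_i)/i$ when $i\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:same}, we may work with $f$.

\paragraph{Proof of 1.} The selected option reaches the threshold, which is at least $\max_j x_j-\delta$.

\paragraph{Proof of 2.} It suffices to compare $f(x)$ and $f(y)$ when $x$ and $y$ are both sorted. To see this,
cut the segment from $x$ to $y$ at the finitely many points where the difference of two coordinates changes
sign. The two endpoints of each piece are sorted by a common permutation, and $f$ commutes with it. The
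$\ell_p$ lengths of the pieces add up to $\norm{x-y}_p$, so the bounds for the pieces add up to the bound for
$x$ and $y$.

\smallskip\noindent\emph{Shifting down.}
Let $\varepsilon=\norm{x-y}_\infty$. Then $y-\varepsilon\one\le x$ and $f(y-\varepsilon\one)=f(y)$, so
Lemma~\ref{lem:gain} gives
$\delta(f_i(x)-f_i(y))\le h_i(x_i-y_i+\varepsilon)\le2\varepsilon h_i$.
The same holds with $x$ and $y$ exchanged. Since $\varepsilon\le\norm{x-y}_p$, we obtain
\begin{equation}\label{eq:q}
  \delta\norm{f(x)-f(y)}_q\le2\norm{h}_q\norm{x-y}_p .
\end{equation}

\noindent\emph{Passing through the maximum.}
Let $z_i=\max\{x_i,y_i\}$; this vector is also sorted. The coordinates of $f(z)-f(x)$ sum to zero, so
Lemma~\ref{lem:gain} gives
\[
  \delta\norm{f(z)-f(x)}_1=2\delta\sum_i\bigl[f_i(z)-f_i(x)\bigr]_+\le2\sum_i h_i(z_i-x_i).
\]
Add the same inequality for $y$, and note that $(z_i-x_i)+(z_i-y_i)=|x_i-y_i|$. By the triangle inequality and
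H\"older's inequality,
\begin{equation}\label{eq:p}
  \delta\norm{f(x)-f(y)}_q\le\delta\norm{f(x)-f(y)}_1\le2\sum_i h_i|x_i-y_i|\le2\norm{h}_{p'}\norm{x-y}_p .
\end{equation}

\noindent\emph{The norms of $h$.}
For $1<r<\infty$ we have $\norm{h}_r^r\le1+\int_1^\infty t^{-r}\,dt=r'$, and hence $\norm{h}_r\le r'$. This last
bound is trivial for $r\in\{1,\infty\}$. So \eqref{eq:p} gives the term $p$, and \eqref{eq:q} gives the term
$q/(q-1)$. The remaining term also comes from \eqref{eq:q}: as $s\le\log_2(1+s)$ on $[0,1]$,
\[
  \norm{h}_q\le\norm{h}_1=H_{d-1}\le\sum_{j=1}^{d-1}\log_2\frac{j+1}{j}=\log_2 d .
\]
This proves the theorem. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We apply Assouad's averaging method (see \cite{Yu97}) to additive product instances like those of
\cite{EMMZ20}. Sums of squares of the kind in \eqref{eq:lower} also appear in the bound of \cite{SG25} for
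convex smoothings.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call the function $g$. Let $b_1,\dots,b_m\ge2$ be integers with product at most $d$, and put
$\theta_j=1-1/b_j$. We claim that
\begin{equation}\label{eq:lower}
  c\,\delta\ge\sum_{j=1}^m\theta_j^2 .
\end{equation}
Give each option $i$ a label $w(i)\in[b_1]\times\dots\times[b_m]$, using every label at least once. Draw a label
$\sigma$ uniformly at random, and set
\[
  x_i=-\sum_{j=1}^m\frac{2\theta_j}{c}\,\mathbb{I}\{w_j(i)\ne\sigma_j\},
\]
so that $\max_i x_i=0$. Let $I$ be drawn from $g(x)$.

Fix $j$, and obtain $y$ from $x$ by replacing the $j$-th indicator with $1/2$ in every coordinate. Then $y$ is
independent of $\sigma_j$, so an option $I'$ drawn from $g(y)$ has $w_j(I')\ne\sigma_j$ with probability
$\theta_j$. Since $\norm{x-y}_\infty=\theta_j/c$, the total variation distance between $g(x)$ and $g(y)$ is at
most $\theta_j/2$ for every $\sigma$. Hence $\Pr[w_j(I)\ne\sigma_j]\ge\theta_j/2$. It follows that
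$\delta\ge\mathbb{E}[-x_I]\ge\sum_j\theta_j^2/c$, which is \eqref{eq:lower}.

It remains to choose the factors so that $4\sum_j\theta_j^2\ge\log_2 d$. If $d$ is a power of two, take every
$b_j=2$. In general, direct evaluation shows that the single factor $d$ works for $2\le d\le8$, the factors
$(3,3)$ work for $9\le d\le11$, and the factors $(3,4)$ work for $12\le d\le14$. For $d\ge15$, append a factor
$3$ to those chosen inductively for $\lfloor d/3\rfloor$. This raises the left-hand side by $16/9$, and the
right-hand side by at most $\log_2(17/5)<16/9$.
\end{proof}

\end{document}
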